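# A Sharp Exponent for the Acceleration of Regular Splittings of Row and Column Diagonally Dominant M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an M-matrix with nonnegative row and column sums, whose field of values lies in the sector $|\arg z|\le\theta<\pi/2$. Let $A=K-R$ be any regular splitting, for instance an incomplete LU-decomposition with an arbitrary pattern, and put $\kappa=\max x^TKx/x^TAx$. We show that a polynomial iteration in $K^{-1}A$ reduces the error by a factor $\epsilon$ in $O(\kappa^{\omega}\log(2\kappa/\epsilon))$ steps, where $\omega=\pi/(2\pi-2\theta)$ and the constant depends only on $\theta$. The exponent cannot be lowered. For any symmetric M-matrix, an explicit three-term recurrence gives square-root acceleration of every regular splitting, symmetric or not. An application is made to five-point convection-diffusion equations with bounded, divergence-free velocity.

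## 1. Introduction.

A splitting $A=K-R$ is *regular* if $K^{-1}\ge0$ and $R\ge0$ elementwise. If $A^{-1}\ge0$, as is the case for an M-matrix, then the iteration

$$x_{k+1}=x_k+K^{-1}(b-Ax_k) \tag{1.1}$$

converges to $\hat x=A^{-1}b$, with asymptotic factor $\rho=\rho(K^{-1}R)<1$ [15]. An accelerated method uses the same operations to produce errors

$$x_k-\hat x=p_k(K^{-1}A)(x_0-\hat x),\qquad p_k\in\Pi_k, \tag{1.2}$$

where $\Pi_k$ is the set of polynomials of degree at most $k$ with $p(0)=1$.

In [13], Meijerink and van der Vorst prove that an incomplete LU-decomposition of an M-matrix gives a regular splitting, whatever set of off-diagonal places is discarded. Neither the matrix nor this set need be symmetric. For acceleration they require both to be symmetric, and conjugate gradients then reduce the number of steps from order $(1-\rho)^{-1}$ to order $(1-\rho)^{-1/2}$.

We ask how much of this gain survives for the rest of their class. The Perron-Frobenius theory only places the eigenvalues of $K^{-1}A$ in the disc $|1-\lambda|\le\rho$, and on a disc no polynomial improves on (1.1). Nevertheless, the lack of symmetry of $K$ turns out not to affect the exponent. For an M-matrix with nonnegative row and column sums, the worst-case exponent of

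$$\kappa=\max_{x\in\mathbb R^n\setminus\{0\}}\frac{x^TKx}{x^TAx} \tag{1.3}$$

is fixed by the angle of the field of values of $A$ alone. The Perron vector of $K^{-1}R$ shows that $\kappa\ge(1-\rho)^{-1}$. For symmetric $A$ these two quantities are of the same order. For nonsymmetric $A$ our bounds are in terms of $\kappa$.

It is well understood how to accelerate once a region containing the spectrum or the field of values is given [6], [7], [8]. The dependence of the exponent on the angle of such a region is classical potential theory. Chen, Epperly, Mahoney, Meyer and Urschel [4] measure the difficulty of a system by a condition number and an angular gap in its spectrum. Akian, Gaubert, Qu and Saadi [1] describe the spectra for which Nesterov's scheme gains a square root. Our contribution is to derive a suitable region for the *preconditioned* matrix from the sign conditions on the splitting.

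For symmetric $A$ and nonsymmetric $K$, the general bounds known to us are of steepest-descent type; see [3]. A square root can be gained by changing the iteration. One may overrelax the Gauss-Seidel method (Kahan; see [15, Section 4.4]), or alternate $K$ with $K^T$ (compare [2]) and apply conjugate gradients. Neither device gives information on (1.2), and both rely on the symmetry of $A$.

Section 2 encloses the field of values of $A^{-1}K$ in an ellipse when $A$ is symmetric.

Section 3 derives a three-term recurrence from this enclosure.

In Section 4 the symmetry of $A$ is given up, and $R$ is compared with a diagonal matrix.

Section 5 contains the main convergence theorem, and Section 6 gives an application and two examples which show its limits.

## 2. Regular Splittings of Symmetric Matrices.

*Notation.* The matrices $A$, $K$ and $R=(r_{ij})$ are real and of order $n$. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. Vectors may be complex unless they are called real. We write $\mathbf 1$ for the vector of ones, $t_+=\max(t,0)$, and $\|x\|_H^2=x^*Hx$ for positive definite $H$.

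In Sections 2–5, $A=K-R$ is a regular splitting and $A^{-1}\ge0$. By [15, Theorem 3.13] and the Neumann series,

$$\rho<1,\qquad \rho(A^{-1}R)=\frac{\rho}{1-\rho},\qquad 0\le K^{-1}\le A^{-1}. \tag{2.1}$$

We shall use the known fact that any part of $R$ again defines a regular splitting.

**THEOREM 2.1** (compare Kuttler [10]). *If $0\le R'\le R$, then $A+R'$ has a nonnegative inverse.*

*Proof.* We have $A+R'=K(I-Q)$, where $Q=K^{-1}(R-R')$ satisfies $0\le Q\le K^{-1}R$. Hence $\rho(Q)<1$, and the inverse is $\sum_{j\ge0}Q^jK^{-1}\ge0$. □

The next theorem bounds the couplings in $R$ by the energy of $A$. It is obvious if $K$ is an M-matrix, since then $r_{ij}\le|a_{ij}|$ for $i\ne j$. In an incomplete decomposition, however, $R$ has entries where $A$ has none, and these may join points that are far apart in the graph of $A$.

**THEOREM 2.2.** *Let $A$ be symmetric, positive definite and irreducible, and let $s=A\mathbf 1>0$. Then, for every real vector $f$,*

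$$\sum_{i,j}r_{ij}(f_i-f_j)_+^2\le f^TAf-\sum_i s_if_i^2. \tag{2.2}$$

*Proof.* Put $S=\operatorname{diag}(s)$ and $A_0=A-S$. The positive definite matrix $S^{1/2}A^{-1}S^{1/2}$ is nonnegative and irreducible, and it fixes the positive vector $S^{1/2}\mathbf 1$. Its largest eigenvalue is therefore $1$ and is simple. It follows that $A_0$ is positive semidefinite and that its kernel consists of the constant vectors.

Both sides of (2.2) are unchanged when a constant is added to $f$. So the left side, which is continuously differentiable, attains a maximum $\Lambda$ on the set $f^TA_0f=1$. Suppose that $\Lambda>1$, let $f$ be a maximizer, and put $t=1/\Lambda$. The Lagrange condition is

$$A_0f=t(g-h),\qquad g_i=\sum_j r_{ij}(f_i-f_j)_+,\qquad h_j=\sum_i r_{ij}(f_i-f_j)_+ .$$

Let $R'$ consist of those entries $r_{ij}$ for which $f_i>f_j$. Put $K'=A+R'$ and $z=(\max_i f_i)\mathbf 1-f\ge0$. Then $A_0z=-t(g-h)$ and $R'z=\operatorname{diag}(R'\mathbf 1)z+g$, so that

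$$y:=K'z=\operatorname{diag}(s+R'\mathbf 1)\,z+(1-t)g+th\ge0. \tag{2.3}$$

The index sets $X=\{z_i=0\}$ and $Y=\{z_i>0\}$ are nonempty, and $y>0$ on $Y$. By Theorem 2.1, $(K')^{-1}\ge0$. Since $z=(K')^{-1}y$ vanishes on $X$, the $X\times Y$ block of $(K')^{-1}$ is zero. The same block of $K'$ is then zero, and hence $y=K'z$ vanishes on $X$.

As $t<1$, (2.3) now gives $g=0$ on $X$, which means that the rows of $R'$ with index in $X$ vanish. The $X\times Y$ block of $A=K'-R'$ is therefore zero. This contradicts irreducibility. □

After a diagonal scaling, this gives a statement in which only $\rho$ appears.

**THEOREM 2.3.** *Let $A$ be symmetric and positive definite with $A^{-1}\ge0$, for instance a symmetric M-matrix. For every regular splitting and every $x\in\mathbb C^n$,*

$$|x^*Rx|\le\eta\operatorname{Re}x^*Kx,\qquad \eta=\sqrt{\rho/(2-\rho)}. \tag{2.4}$$

*Equivalently, the field of values of $A^{-1}K$ in the inner product defined by $A$ lies in the elliptical disc*

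$$\mathcal E=\{w:\ |w-1|\le\eta\operatorname{Re}w\}.$$

*Proof.* It suffices to prove (2.4) with $\rho$ replaced by an arbitrary $\rho'\in(\rho,1)$. If $A$ is block diagonal, then by (2.1) $K$ has the same blocks, and the inequalities for the blocks can be added. So we may take $A$ irreducible.

Put $N=\rho'/(1-\rho')$. Since $N>\rho(A^{-1}R)$, the vector $u=(NA-R)^{-1}\mathbf 1$ is positive. Multiply $A$, $K$ and $R$ on both sides by $\operatorname{diag}(u)$. This changes neither the hypotheses nor the assertion, and afterwards $NA\mathbf 1>R\mathbf 1\ge 0$.

Adding (2.2) for the four vectors $\pm\operatorname{Re}x$, $\pm\operatorname{Im}x$, we obtain

$$\sum_{i,j} r_{ij}|x_i-x_j|^2\le2x^*Ax-\frac2N\sum_{i,j} r_{ij}|x_i|^2 .$$

Since $2\operatorname{Re}\bar x_ix_j=|x_i|^2+|x_j|^2-|x_i-x_j|^2$, it follows that

$$2\operatorname{Re}x^*Kx\ge\sum_{i,j} r_{ij}\Big[\Big(1+\frac2N\Big)|x_i|^2+|x_j|^2\Big]\ge2\sqrt{1+\frac2N}\;|x^*Rx| .$$

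Finally, $1+2/N=(2-\rho')/\rho'$. □

*Remark.* The theorem gives $\kappa\le(1-\eta)^{-1}\le2/(1-\rho)$. Also, $(\operatorname{Im}w)^2\le2\operatorname{Re}w-1$ on $\mathcal E$. Every eigenvalue $\lambda$ of $K^{-1}A$ therefore satisfies $|\operatorname{Im}\lambda|\le\sqrt2\,|\lambda|^{3/2}$, so the small eigenvalues are confined to a cusp about the real axis.

## 3. An Accelerated Method for Nonsymmetric Splittings.

Let $A$ be as in Theorem 2.3. In this section $\rho\in(0,1)$ may be any upper bound for $\rho(K^{-1}R)$. With $\eta$ as in (2.4), define

$$t=\sqrt{1-\rho},\qquad \sigma=\sqrt{1-\eta^2},\qquad q=\frac{1-t}{1+t}\sqrt{\frac{1+\sigma}{1-\sigma}},$$

$$\beta=q^2,\qquad \alpha=\frac{1-\beta}{t},\qquad \gamma=\frac{\eta q(1-\beta)}{\sigma},\qquad c_k=1+\beta^k .$$

Writing $\Delta_k=K^{-1}(b-Ax_k)$, we consider the scheme

$$\begin{aligned}x_1&=x_0+(\alpha/c_1)\Delta_0,\\ c_{k+1}x_{k+1}&=c_k\big[(1+\beta)x_k+\alpha\Delta_k\big]-c_{k-1}\big[\beta x_{k-1}+\gamma\Delta_{k-1}\big],\qquad k\ge1.\end{aligned} \tag{3.1}$$

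Each step takes one product with $A$ and one solution with $K$. No transposes or inner products occur. The construction of short recurrences from rational conformal maps is a known technique; see [11].

**THEOREM 3.1.** *For every regular splitting of $A$ and every $x_0$, the iterates (3.1) satisfy*

$$\|x_k-\hat x\|_A\le2(1+\sqrt2)\,q^k\|x_0-\hat x\|_A,\qquad q\le\left(\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}\right)^{1-1/\sqrt2}.$$

*In particular $q\le\exp\big(-(2-\sqrt2)\sqrt{1-\rho}\,\big)$.*

*Proof.* We have $\eta^2=(1-t^2)/(1+t^2)$, $\sigma=\sqrt2\,t/\sqrt{1+t^2}$ and $\log q=\operatorname{artanh}\sigma-2\operatorname{artanh}t$. Since

$$\frac{d}{dt}\operatorname{artanh}\sigma=\frac{\sqrt2}{(1-t^2)\sqrt{1+t^2}}\le\frac{\sqrt2}{1-t^2},$$

we get $\log q\le-(2-\sqrt2)\operatorname{artanh}t$. This proves both bounds for $q$.

Let $y_1,y_2$ be the roots of

$$(y-1)(y-\beta)+\lambda(\alpha y-\gamma)=0, \tag{3.2}$$

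and put $u_k(\lambda)=y_1^k+y_2^k$. Then $u_0=2$, $u_1=1+\beta-\alpha\lambda$ and

$$u_{k+1}=(1+\beta-\alpha\lambda)u_k-(\beta-\gamma\lambda)u_{k-1}.$$

Also $u_k(0)=c_k$. Thus (3.1) has the form (1.2) with $p_k=u_k/c_k$.

We claim that $|y_1|,|y_2|\le q$ when $1/\lambda\in\mathcal E$. Suppose that a root has $|y|>q$. Then $y\ne\beta$, and $y\neq1$ because $\gamma/\alpha=q\sqrt{\rho/2}<1$. Put $v=q(y-1)/(y-\beta)$. From

$$|y-q^2|^2-q^2|y-1|^2=(1-q^2)(|y|^2-q^2)$$

we see that $0<|v|<1$. The definition of $q$ gives

$$\frac{1+\sigma}{q}+(1-\sigma)q=\frac2\eta,\qquad \frac{1+\sigma}{q}-(1-\sigma)q=\frac{4\eta t}{1-t^2}.$$

Using these relations, together with $q/v=1+(1-\beta)/(y-1)$ and $v/q=1-(1-\beta)/(y-\beta)$, we find

$$\frac1{\sigma^2}-\frac{\eta}{2\sigma^2}\Big[\frac{1+\sigma}{v}+(1-\sigma)v\Big]=-\frac{\alpha y-\gamma}{(y-1)(y-\beta)}=\frac1\lambda .$$

The set $\mathcal E$ has centre $\sigma^{-2}$ and semiaxes $\eta/\sigma^2$ and $\eta/\sigma$. The left side describes its boundary when $|v|=1$, and a concentric ellipse with larger semiaxes when $|v|$ is fixed and less than $1$. So $1/\lambda\notin\mathcal E$, which proves the claim.

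Hence $|p_k(1/w)|\le2q^k$ on $\mathcal E$. By the theorem of Crouzeix and Palencia [5], if a rational function $F$ has no pole in the field of values of a matrix $Z$, then $\|F(Z)\|$ is at most $1+\sqrt2$ times the maximum of $|F|$ there. We apply this to $F(w)=p_k(1/w)$ and $Z=A^{-1}K$, using Theorem 2.3. □

## 4. Regular Splittings of Nonsymmetric M-Matrices.

In this section and the next, $A$ is an M-matrix with

$$A\mathbf 1\ge0,\qquad A^T\mathbf 1\ge0. \tag{4.1}$$

Its symmetric part $H=(h_{ij})=(A+A^T)/2$ satisfies

$$x^*Hx=\sum_{i<j}|h_{ij}|\,|x_i-x_j|^2+\sum_i(H\mathbf 1)_i|x_i|^2 . \tag{4.2}$$

This form is positive definite. Otherwise $H\mathbf 1$, and with it $A\mathbf 1$, would vanish on a connected component of the graph of $H$, and $A$ would be singular.

Let $\tau$ be a number such that $|\operatorname{Im}x^*Ax|\le\tau\|x\|_H^2$ for all $x$. Then $H^{-1/2}AH^{-1/2}$ is the identity plus a skew-symmetric matrix of norm at most $\tau$, so

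$$|y^*Ax|\le\sqrt{1+\tau^2}\,\|x\|_H\|y\|_H. \tag{4.3}$$

The variational argument of Theorem 2.2 is no longer available. We replace it by a bound for the weight of $R$ between two sets of indices. The last step of the proof is the usual comparison of capacities under a sector condition; see [9].

**THEOREM 4.1.** *Let $X$ and $Y$ be disjoint index sets, and let the real vector $f$ equal $1$ on $X$ and $0$ on $Y$. Then*

$$\sum_{i\in X,\,j\in Y}(r_{ij}+r_{ji})\le2(1+\tau^2)\|f\|_H^2 .$$

*Proof.* We may take both sets nonempty. Let $R'$ agree with $R$ on $X\times Y$ and vanish elsewhere. We use the fact that principal submatrices of M-matrices are M-matrices.

Define $z$ by $z=1$ on $Y$ and $Az=-R'\mathbf 1$ outside $Y$. The vector $\mathbf 1-z$ vanishes on $Y$, and $A(\mathbf 1-z)\ge0$ outside $Y$. Hence $\mathbf 1-z\ge0$. By the signs of the off-diagonal entries, $Az=A\mathbf 1-A(\mathbf 1-z)\ge0$ on $Y$. Since $R'z=R'\mathbf 1$, we have $(A+R')z\ge0$ everywhere. Theorem 2.1 gives $z\ge0$.

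Next define $v$ by $v=1$ on $X$, $v=0$ on $Y$, and $A^Tv=0$ elsewhere. In the same way $0\le v\le\mathbf 1$, and $\mu=A^Tv$ is nonnegative on $X$. Put $m=\sum_{i\in X}\mu_i$. From $\mu^T\mathbf 1=v^TA\mathbf 1\ge0$ we get $\sum_{j\in Y}\mu_j\ge-m$. Therefore

$$-\mathbf 1^TR'\mathbf 1=v^TAz=\mu^Tz\ge\sum_{j\in Y}\mu_j\ge-m .$$

Now $m=\mu^Tv=\|v\|_H^2$, and also $m=\mu^Tf=v^TAf$. By (4.3), $m\le(1+\tau^2)\|f\|_H^2$. This bounds the sum of the $r_{ij}$. The splitting $A^T=K^T-R^T$ gives the same bound for the $r_{ji}$. □

We now lump $R$ onto the diagonal, and put

$$D=\operatorname{diag}\big(\tfrac12(R+R^T)\mathbf 1\big),\qquad \|x\|_0^2=x^*(H+D)x .$$

The following theorem shows that $x^*Kx$ is nearly real and positive whenever it is large compared with $\|x\|_H^2$. The passage from sets to vectors is in the spirit of Maz'ya's capacitary inequalities [12].

**THEOREM 4.2.** *With $C_0=545\sqrt{1+\tau^2}$, every $x\in\mathbb C^n$ satisfies*

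$$\big|x^*Kx-\|x\|_0^2\big|\le C_0\|x\|_H\|x\|_0 . \tag{4.4}$$

*Proof.* Put $m_{ij}=\max(|x_i|,|x_j|)$. For $0<t\le2$, let $W(t)$ be the sum of $r_{ij}m_{ij}^2$ over the ordered pairs with $|x_i-x_j|\ge t\,m_{ij}$. Clearly $W(t)\le2x^*Dx$.

Fix $t$ and put $\varepsilon=t/8$. For complex $\zeta\ne0$ define

$$\phi_\zeta(a)=\min\Big\{1,\Big(2-\frac{|a-\zeta|}{\varepsilon|\zeta|}\Big)_+\Big\},\qquad a\in\mathbb C .$$

This function vanishes at $0$ and has Lipschitz constant $(\varepsilon|\zeta|)^{-1}$. If $\phi_\zeta(a)\ne0$, then $\frac23|a|<|\zeta|<2|a|$ and $|\zeta-a|<4\varepsilon|a|$. For fixed $a$, the area integral of $(\varepsilon|\zeta|)^{-2}$ over such $\zeta$ is thus at most $36\pi$. Consequently

$$\iint|\phi_\zeta(a)-\phi_\zeta(a')|^2\,d^2\zeta\le72\pi|a-a'|^2 .$$

By (4.2), the vectors $f^\zeta=(\phi_\zeta(x_i))_i$ satisfy $\iint\|f^\zeta\|_H^2\,d^2\zeta\le72\pi\|x\|_H^2$.

Consider a pair counted in $W(t)$ with $m_{ij}>0$. Call its two values $a$ and $a'$, where $|a|=m_{ij}$. If $|\zeta-a|\le\varepsilon|a|/2$, then $\frac78|a|\le|\zeta|\le\frac98|a|$ and $|a'-\zeta|\ge7\varepsilon|a|$. So $\phi_\zeta(a)=1$ and $\phi_\zeta(a')=0$ on a disc of area $\pi t^2m_{ij}^2/256$.

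Apply Theorem 4.1 to $f^\zeta$, with $X=\{f_i^\zeta=1\}$ and $Y=\{f_i^\zeta=0\}$, and integrate over $\zeta$. The result is

$$W(t)\le192^2(1+\tau^2)\,t^{-2}\|x\|_H^2 .$$

Now $|\bar x_ix_j-\frac12(|x_i|^2+|x_j|^2)|\le m_{ij}|x_i-x_j|$, and $\int_0^\infty\min(U,V/t^2)\,dt=2\sqrt{UV}$ for $U,V\ge0$. Hence

$$|x^*(R-D)x|\le\sum_{i,j} r_{ij}m_{ij}|x_i-x_j|=\int_0^2W(t)\,dt\le384\sqrt{2(1+\tau^2)}\;\|x\|_H(x^*Dx)^{1/2}.$$

Adding $|x^*(A-H)x|\le\tau\|x\|_H^2$, we obtain (4.4). □

## 5. Acceleration for Nonsymmetric Systems of Equations.

The proof of the main theorem requires a way of turning a resolvent bound into a polynomial. The construction is standard in the theory of semiiterative methods [8]; we include it because the constant matters here.

**THEOREM 5.1.** *Let $\Omega$ be a closed Jordan region with $0\notin\Omega$, and let $g$ be the Green function of its complement with pole at infinity. Suppose that $\Omega$ contains the spectrum of a matrix $M$, and that $\|\lambda(\lambda-M)^{-1}\|\le\Gamma$ for $\lambda\notin\Omega$. Then for each $k$ there is $p_k\in\Pi_k$ with*

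$$\|p_k(M)\|\le\frac{\Gamma}{g(0)}\,e^{-kg(0)} .$$

*Proof.* Let $\Psi$ map $|w|>1$ conformally onto the complement of $\Omega$, with $\Psi(\infty)=\infty$. Let $\Psi(w_0)=0$, so that $|w_0|=e^{g(0)}$. In the expansion at infinity

$$\frac{\Psi(w)}{\Psi(w)-\lambda}\cdot\frac{w}{w-w_0}=\sum_{k\ge0}Q_k(\lambda)w^{-k},$$

$Q_k$ is a polynomial of degree at most $k$, and $Q_k(0)=w_0^k$. When $M$ is substituted for $\lambda$, the left side is analytic for $|w|>1$, since the zero of $\Psi$ cancels the pole at $w_0$. Cauchy's estimate on circles shrinking to $|w|=1$ gives $\|Q_k(M)\|\le\Gamma/(|w_0|-1)\le\Gamma/g(0)$. Take $p_k=Q_k/w_0^k$. □

We state the main theorem with an extra term in the sector condition, which will be used in Section 6.

**THEOREM 5.2.** *Let $A=K-R$ be a regular splitting of an M-matrix satisfying (4.1). Let $0\le\theta<\pi/2$, $B\ge0$ and $\nu\ge1$ be such that, for all $x\in\mathbb C^n$,*

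$$\|x\|_0^2\le\nu\|x\|_H^2,\qquad |\operatorname{Im}x^*Ax|\le\tan\theta\,\|x\|_H^2+B\nu^{-1/2}\|x\|_H\|x\|_0. \tag{5.1}$$

*Put $\omega=\pi/(2\pi-2\theta)$. Then for each $k$ there is a real polynomial $p_k\in\Pi_k$ with*

$$\|p_k(K^{-1}A)\|_H\le C\nu^3\exp(-ck\,\nu^{-\omega}),$$

*where $C,c>0$ depend only on $\theta$ and $B$.*

*Proof.* By (5.1), Section 4 applies with $\tau=\tan\theta+B$. Put $M=K^{-1}A$ and $T=I-M=K^{-1}R$. The letters $C,c$ denote positive constants depending only on $\theta$ and $B$.

(a) *The powers of $T$.* Consider the seminorm given by $[x]^2=\sum_{i,j}r_{ij}|x_j|^2$. By the definition of $D$ and the Cauchy-Schwarz inequality,

$$[x]\le\sqrt2\,\|x\|_0,\qquad |y^*Rx|\le\sqrt2\,\|y\|_0[x].$$

Together with (4.3) and (5.1), this gives

$$|y^*Kx|\le C\nu\|x\|_H\|y\|_H. \tag{5.2}$$

We have $T\ge0$. From (4.1),

$$T\mathbf 1=\mathbf 1-K^{-1}A\mathbf 1\le\mathbf 1,\qquad \mathbf 1^TRT\le\mathbf 1^TKT=\mathbf 1^TR.$$

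The first relation gives $|(Tx)_j|^2\le\sum_lT_{jl}|x_l|^2$, and the second then gives $[Tx]\le[x]$. If $y=T^kx$ with $k\ge1$, then $Ay=R(T^{k-1}x-y)$. Hence

$$\|y\|_H^2=\operatorname{Re}y^*Ay\le2\sqrt2\,\|y\|_0[x]\le4\nu\|y\|_H\|x\|_H .$$

Thus $\|T^k\|_H\le4\nu$ for all $k$, and the Neumann series yields

$$\|(\lambda-M)^{-1}\|_H\le\frac{4\nu}{|1-\lambda|-1}\qquad\text{if }|1-\lambda|>1. \tag{5.3}$$

(b) *The resolvent near the origin.* For $x\ne0$ write $E=\|x\|_H^2$ and $F=\|x\|_0^2$. By (5.1), $x^*Ax$ differs by at most $B\nu^{-1/2}\sqrt{EF}$ from a number $a$ with $\operatorname{Re}a=E$ and $|\arg a|\le\theta$.

Let $\lambda\ne0$ and $\psi=|\arg\lambda|-\theta>0$. The angle between $a$ and $\lambda$ is at least $\psi$, so

$$|a-\lambda F|\ge\sin(\psi/2)\,(|a|+|\lambda|F)\ge\frac{\psi}{\pi}(E+|\lambda|F).$$

On the other hand, put $d(r)=r^{1/2}+(\nu r)^{-1/2}$. Theorem 4.2 gives

$$\big|x^*(A-\lambda K)x-(a-\lambda F)\big|\le(B\nu^{-1/2}+C_0|\lambda|)\sqrt{EF}\le(B+C_0)\,d(|\lambda|)\,(E+|\lambda|F).$$

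With $C_1=\pi(1+B+C_0)$, it follows that

$$|x^*(A-\lambda K)x|\ge d(|\lambda|)E\ge\nu^{-1/4}E\qquad\text{if }|\arg\lambda|\ge\theta+C_1d(|\lambda|).$$

Theorem 4.2 also gives $|x^*Kx|\le(1+C_0)\nu E$. Therefore

$$|x^*(A-\lambda K)x|\ge\tfrac12E\qquad\text{if }|\lambda|\le\delta:=\frac1{2(1+C_0)\nu}.$$

The equation $(M-\lambda)x=y$ means $(A-\lambda K)x=Ky$. So in both cases $\lambda-M$ is invertible, and by (5.2) its inverse has norm at most $C\nu^2$.

Define the closed Jordan region

$$\Omega=\big\{\lambda:\ \delta\le|\lambda|\le3,\ \ |\arg\lambda|\le\min\big(\theta+C_1d(|\lambda|),\,2\pi/3\big)\big\}.$$

If $|\lambda|>3$ or $|\arg\lambda|>2\pi/3$, then $|1-\lambda|-1\ge|\lambda|/3$, and (5.3) applies. Every other point outside $\Omega$ falls under one of the two cases above. Hence the hypotheses of Theorem 5.1 hold with $\Gamma=C\nu^2$.

(c) *The Green function.* Write $-\lambda=\xi=re^{i\varphi}$ with $|\varphi|<\pi$, and put

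$$G=\log\xi+2C_1\big(\xi^{1/2}-(\nu\xi)^{-1/2}\big).$$

Then $\operatorname{Im}G=\varphi+2C_1d(r)\sin(\varphi/2)$, and $\operatorname{Re}G\le\log r+4C_1$ for $r\le4$.

Let $U$ be the open set of those $\lambda$ for which $0<r<4$, $|\varphi|<\pi$ and $|\operatorname{Im}G|<\pi-\theta$. At a point of $\Omega$ we have $|\varphi|\ge\pi/3$ and $|\varphi|\ge\pi-\theta-C_1d(r)$, which force $|\operatorname{Im}G|\ge\pi-\theta$. Thus $U$ does not meet $\Omega$.

The function $u=\operatorname{Re}e^{\omega G}$ is harmonic in $U$. Since $\omega(\pi-\theta)=\pi/2$, it vanishes where $|\operatorname{Im}G|=\pi-\theta$. It also tends to zero at the origin. The rest of the boundary of $U$ lies on $r=4$. There $u\le C$, while $g\ge\log(4/3)$ because $\Omega$ lies in $|\lambda|\le3$. By the maximum principle, $g\ge cu$ in $U$.

At $\lambda=-\delta/2$, $G$ is real and at least $-\log\nu-C$. Since $g$ is positive and harmonic in $|\lambda|<\delta$, Harnack's inequality gives

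$$g(0)\ge\tfrac13\,g(-\delta/2)\ge c\nu^{-\omega}.$$

The bound now follows from Theorem 5.1 and $\omega<1$. As $M$ and $H$ are real, replacing the coefficients of $p_k$ by their real parts does not increase the norm. □

When $B=0$, no hypothesis on the splitting is needed beyond its regularity.

**COROLLARY 5.3.** *Let $A$ be an M-matrix with nonnegative row and column sums, and let $|\arg x^*Ax|\le\theta<\pi/2$ for all $x\ne0$. For every regular splitting of $A$, and in particular for every incomplete LU-decomposition, there are real $p_k\in\Pi_k$ with*

$$\|p_k(K^{-1}A)\|_H\le C\kappa^3\exp(-ck\,\kappa^{-\omega}),\qquad\omega=\frac{\pi}{2\pi-2\theta}.$$

*Here $\kappa$ is given by (1.3), and $C,c>0$ depend only on $\theta$.*

*Proof.* Theorem 4.2, with $\tau=\tan\theta$, gives

$$\|x\|_0^2\le2\operatorname{Re}x^*Kx+C_0^2\|x\|_H^2\le(2+C_0^2)\,\kappa\,\|x\|_H^2 .$$

Apply Theorem 5.2 with $B=0$ and $\nu=(2+C_0^2)\kappa$. □

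*Note.* The polynomials need not be computed. GMRES [14], preconditioned from the right by $K$ and not restarted, minimizes the Euclidean norm of the residual over all methods (1.2). By (4.3), its relative residual obeys the same bounds with the extra factor $\sqrt{(1+\tau^2)\operatorname{cond}(H)}$. This factor enters the number of steps only through its logarithm.

## 6. An Application and Two Examples.

Let $A$ be a five-point M-matrix on an $m\times m$ grid, $m\ge2$, numbered row by row, and put $h=1/(m+1)$. Assume (4.1). Assume also that, for fixed $b_1,b_2>0$,

$$a_{ii}\le b_2,\qquad -a_{ij}\ge b_1,\qquad |a_{ij}-a_{ji}|\le b_2h \tag{6.1}$$

for all neighbours $i,j$, and that $(H\mathbf 1)_i\ge b_1$ at the points on the edge of the grid.

These conditions hold for the upwind finite-volume approximation of

$$-\operatorname{div}(a\nabla u)+v\cdot\nabla u=f$$

on the unit square with Dirichlet conditions, if $a$ lies between two positive constants and $v$ is bounded and divergence-free. No smoothness of $a$ is required.

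**THEOREM 6.1.** *Let $K$ be the incomplete LU-decomposition of such a matrix without fill-in, and let $0<\epsilon<1$. Then GMRES preconditioned by $K$ reduces the residual by a factor $\epsilon$ in at most $Ch^{-1}\log(1/(h\epsilon))$ steps, where $C$ depends only on $b_1$ and $b_2$.*

*Proof.* Here $C,c$ depend only on $b_1,b_2$. The pivots are $d_i=a_{ii}-\sum_{l<i}a_{il}a_{li}/d_l$. By induction and (4.1),

$$\sum_{j>i}|a_{ij}|\le d_i\le a_{ii}.$$

The nonzero entries of $R$ are $r_{ij}=a_{il}a_{lj}/d_l$, where $i$ and $j$ are the two later neighbours of a point $l$, in either order. They lie between $b_1^2/b_2$ and $b_2$. Every point except the first and the last belongs to one or two such pairs of neighbours, and at these two points $(H\mathbf 1)_i\ge b_1$. Hence, with $|x|$ the Euclidean norm,

$$c|x|^2\le\|x\|_0^2\le C|x|^2 .$$

By (4.2) and the discrete Poincaré inequality, $\|x\|_H^2\ge ch^2|x|^2$. So the first condition in (5.1) holds with $\nu=Ch^{-2}$, and $\operatorname{cond}(H)\le Ch^{-2}$. Finally,

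$$|\operatorname{Im}x^*Ax|\le\sum_{i<j}|a_{ij}-a_{ji}|\,|x_i|\,|x_i-x_j|\le Ch\|x\|_0\|x\|_H .$$

Theorem 5.2 and the Note apply with $\theta=0$ and $\omega=\frac12$. □

Apart from the factor $1/h$ in the logarithm, this is the order of the classical bound for ICCG(0) on the symmetric problem.

The two examples below show that the exponent in Corollary 5.3 is sharp and that the condition $R\ge0$ is needed. In both, $S$ is the cyclic shift of order $n$. All matrices are circulant, so the $H$-norm of $p(K^{-1}A)$ equals its spectral norm.

*Example 1.* For $\theta=0$ the exponent $\frac12$ is sharp by the extremal property of the Chebyshev polynomials. Let $0<\theta<\pi/2$, $a=2\theta/\pi$ and $\delta>0$. Write $(1-\zeta)^a=1-\sum_{j\ge1}w_j\zeta^j$, where $w_j>0$ and $\sum w_j=1$. Take

$$K=(1+\delta)I,\qquad R=\sum_{j\ge1}w_jS^j,\qquad A=K-R .$$

Then $A$ is a normal M-matrix with row and column sums $\delta$. Its eigenvalues $\delta+(1-\zeta)^a$, $\zeta^n=1$, lie in the sector of half-angle $\theta$. Also $\kappa=(1+\delta)/\delta=(1-\rho)^{-1}$. We claim that, for every $k$,

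$$\liminf_{n\to\infty}\ \min_{p\in\Pi_k}\|p(K^{-1}A)\|_H\ge\left(\frac{\kappa^\omega-1}{\kappa^\omega+1}\right)^k. \tag{6.2}$$

Put $\tilde p(z)=p((z+\delta)/(1+\delta))$, so that $\tilde p(-\delta)=1$, and let $\Sigma=\{(1-\zeta)^a:|\zeta|\le1\}$. The roots of unity become dense on the circle, and polynomials of degree at most $k$ form a finite-dimensional space. By the maximum principle, the norm in (6.2) is therefore at least $(1-o(1))\max_\Sigma|\tilde p|$, uniformly in $p$.

The set $\Sigma$ contains the lens with vertices $0$ and $1$,

$$\mathcal L=\{re^{i\varphi}:\ |\varphi|\le\theta,\ \ 0\le r\le\sin(\theta-|\varphi|)/\sin\theta\}.$$

Indeed, put $\psi=\pi/2-|\varphi|/a$. Since $r\le1$ and $\sin\theta\ge a$,

$$r^{1/a}\le r\le\psi\le2\sin\psi=2\cos(\varphi/a),$$

which says that $|1-z^{1/a}|\le1$ for $z=re^{i\varphi}$.

The map $u=z/(z-1)$ takes the exterior of $\mathcal L$ onto $|\arg u|<\pi-\theta$, and infinity to $1$. The Green function of this exterior is thus $g=\log|(1+u^\omega)/(1-u^\omega)|$. At $z=-\delta$ we have $u=1/\kappa$. Bernstein's inequality $|\tilde p(z)|\le e^{kg(z)}\max_{\mathcal L}|\tilde p|$ now gives (6.2).

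The Jacobi splitting of $A$, which is an incomplete decomposition, also has $K$ a multiple of $I$. The same lower bound therefore holds for it.

*Example 2.* Let $0<t<1$, and take

$$K=I-tS^T,\qquad A=(I-tS^T)(I-tS),\qquad R=tS-t^2I .$$

Here $A$ is a symmetric, diagonally dominant M-matrix, $K^{-1}\ge0$, and $K^{-1}R=RK^{-1}=tS\ge0$. The splitting is thus weak regular on both sides, with $\rho=t$ and $\kappa=(1-t)^{-1}$.

If $p\in\Pi_k$ and $k<n$, then $p(K^{-1}A)=\sum_{j\le k}\gamma_jt^jS^j$ with $\sum\gamma_j=1$. The norm of this matrix is at least that of its first column. By the Cauchy-Schwarz inequality,

$$\|p(K^{-1}A)\|_A\ge\Big(\sum_{j\le k}|\gamma_j|^2t^{2j}\Big)^{1/2}\ge\Big(\sum_{j\le k}t^{-2j}\Big)^{-1/2}\ge\sqrt{1-\rho^2}\;\rho^k .$$

So for weak regular splittings the factor $\rho$ cannot be improved uniformly in $n$, even when $A$ is symmetric.

## 7. Conclusions.

For a symmetric M-matrix, the square-root gain of [13] does not depend on the symmetry of the decomposition. It holds for every regular splitting, and (3.1) attains it if a good bound for $\rho$ is known. We do not claim that the constant $2-\sqrt2$ in Theorem 3.1 is the best possible.

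For a nonsymmetric M-matrix with nonnegative row and column sums, the worst-case exponent of $\kappa$ is $\pi/(2\pi-2\theta)$. The upper bound holds for every ordering and every pattern, with constants depending only on $\theta$. Whether the condition on the row and column sums can be removed in this case remains open. All results refer to exact arithmetic.
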